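# How Many Labels Does a Processor Need? Tight Bounds for Boosting Pretext-Based Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretext-based self-supervised learning saves labels when the input and the pretext label are conditionally independent (CI) given the downstream label. Teng, Huang and He (2022) proposed spending labels on a processor that restores CI. They proved that their training loss fails when the labels are few compared with the model capacity, and left open whether a processor can provably help. We determine the label cost over all learners, with unlimited pretext data. Suppose that an unknown linear map from $\mathbb R^d$ to $\mathbb R^k$ restores CI, and that the label depends on it through an arbitrary measurable link, so the capacity is infinite. Over normalized input densities with $\int p^2\le e^D$, the minimax excess risk with $n$ labels is $\Theta(\min\{1,k(D+d\log n)/n\})$ once $n$ is polynomially large in $d$. In the same model, supervised learning fails at every sample size, and least squares on any label-blind representation needs exponentially more labels. In contrast, a class of processors with one parameter and two ReLU units defeats every learner.

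## 1 INTRODUCTION

Pretext-based self-supervised learning (SSL) first learns to predict a pretext label $z$ from the input $x$. It then regresses the downstream label $y$ linearly on that prediction. Lee et al. (2021) showed that few labels suffice under the Conditional Independence (CI) condition $x\perp z\mid y$.

Since CI often fails, Teng, Huang and He (2022) suggested using labels to learn a *processor* $f$ with $f(x)\perp z\mid y$. Their findings are negative. Even with unlimited pretext data, minimizers of their loss fail when the number of labels is small compared with the dimension of the processor. For processors composed of an inner and an outer map, they also fail when it is small compared with the *model capacity*, the number of points that the outer class can interpolate.

These bounds concern one family of losses, and that paper lists a provable boost as an open problem. This leads to our question:

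<p align="center"><i>How many labels does the best learner need to exploit a processor, and does that number depend on the model capacity?</i></p>

One might expect that a link function with no regularity cannot be learned from finitely many labels. However, once the inner map $f$ is known, the pretext task supplies the link through $\mathbb E[z\mid f(x)]$. The labels only have to choose among these conditional expectations.

The difficulty is to count the choices. The map $f\mapsto\mathbb E[z\mid f(x)]$ has no uniform modulus of continuity, even for linear $f$ and Gaussian $x$. Counting parameters therefore gives no bound, and we show that one parameter can already be too many. For linear processors, we obtain a sharp count from a compression argument in Fourier space.

Section 2 sets up the problem, Section 3 gives the learner, and Section 4 states the bounds. The supplementary material contains the proofs. Our contributions are the following.

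- *Tight label cost.* We prove a lower bound for all learners of linear processors and match it up to absolute constants (Theorem 4). The rate tends to zero at infinite capacity, so in this model the capacity bound cannot be extended to all learners.
- *Technical contributions.* We identify an entropy that controls the label cost of any processor class (Theorem 1). It can be infinite for a one-parameter class (Theorem 2), and we compute it for linear classes without any smoothness assumption (Theorem 3).
- *A provable boost.* Choosing the processor with labels is exponentially more label-efficient than least squares on any representation chosen without them (Theorem 5).

## 2 NOTATIONS AND PROBLEM FORMULATION

**Data Distribution.** Let $x\in\mathbb R^d$ have law $\mu$. Let $y\in\mathbb R^{d_y}$ and $z\in\mathbb R^{d_z}$ satisfy $|y|,|z|\le1$, where $|\cdot|$ is the Euclidean norm. Write $m(x)=\mathbb E[y\mid x]$ and $\|g\|^2=\mathbb E|g(x)|^2$. For a processor $f$, define
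$$\Pi_fh=\mathbb E[h(x)\mid f(x)],\qquad \psi_f=\mathbb E[z\mid f(x)].$$
Thus $\psi_f$ is the representation learned by the pretext task on processed inputs, and $\psi_f=\Pi_fh$ for $h=\mathbb E[z\mid x]$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ may depend on $k$.

**Conditional Independence.** Fix a processor class $\mathcal F$ and $\Lambda\ge2$. Let $\mathcal P(\mathcal F,\mu)$ be the set of distributions with input law $\mu$ for which some $f\in\mathcal F$ and some matrix $W$ satisfy
$$f(x)\perp z\mid y,\tag{A1}$$
$$\mathbb E[y\mid x]=\mathbb E[y\mid f(x)],\tag{A2}$$
$$W\,\mathbb E[z\mid y]=y,\qquad\|W\|_{\rm op}\le\Lambda.\tag{A3}$$
Condition (A2) says that the processor keeps the information needed for prediction. Condition (A3) is a quantitative form of the rank condition of Lee et al. (2021). As in their Lemma 3.1, the tower rule gives
$$W\psi_f=\mathbb E\big[W\mathbb E[z\mid y]\,\big|\,f(x)\big]=m.\tag{1}$$

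In the terms of Teng et al., $\mathcal F$ is the inner class, and the outer class consists of all measurable maps. We require the inner map to achieve CI. This is stronger than their criterion that the composite map be conditionally uncorrelated with $z$; see Remark 3.

**Learners.** As in the lower bounds of Teng et al., pretext data are unlimited, so a learner knows the law of $(x,z)$. It also receives $n$ i.i.d. labeled triples $(x_i,y_i,z_i)$. The minimax excess risk is
$$\mathcal R_n(\mathcal F,\mu)=\inf_{\hat g}\ \sup_{P\in\mathcal P(\mathcal F,\mu)}\mathbb E\|\hat g-m\|^2 .$$
Our upper bounds do not use the $z_i$.

**Linear Processors.** For $1\le k<d$, let $\mathcal F_k$ be the linear maps $\mathbb R^d\to\mathbb R^k$ of rank $k$. We identify such a map with the orthogonal projection $P_V$ onto its row space $V$, and write $\Pi_V$. For $D\ge0$, let $\mathcal D(d,D)$ be the set of input laws with a density $p$ such that
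$$\mathbb E|x|^2\le d,\qquad\int p^2\le e^D .$$
The standard Gaussian belongs to $\mathcal D(d,0)$. After rescaling, every law with finite variance and bounded density belongs to some $\mathcal D(d,D)$.

## 3 LEARNING THE PROCESSOR

### 3.1 Algorithm Design

The loss of Teng et al. lets the labels train the outer map, which can then memorize them. We let the pretext data determine the outer map. Fix $\varepsilon\in(0,1]$.

- *Step 1 (pretext).* Keep a maximal subset $\Psi$ of $\{\psi_f:f\in\mathcal F\}$ that is $\varepsilon$-separated, meaning that its pairwise distances in $\|\cdot\|$ are at least $\varepsilon$.
- *Step 2 (downstream).* Let $\mathcal W$ be a smallest $\Lambda\varepsilon$-net of $\{W:\|W\|_{\rm op}\le\Lambda\}$ in operator norm. Consider the functions $W\psi$ with $W\in\mathcal W$ and $\psi\in\Psi$, with values projected onto the unit ball. Return one with the least squared error on the labeled sample.

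### 3.2 Rationality of the Algorithm

The size of $\Psi$ is controlled by the following quantity, which takes the place of model capacity.

**Definition 1 (Processor Entropy).** Let $H_r(\mathcal F,\mu,\varepsilon)$ be the supremum of $\log N$ over all measurable $h:\mathbb R^d\to\mathbb R^r$ with $|h|\le1$ and all $f_1,\dots,f_N\in\mathcal F$ such that $\Pi_{f_1}h,\dots,\Pi_{f_N}h$ are $\varepsilon$-separated.

**Theorem 1 (Entropy Controls the Label Cost).** *For every $\mathcal F$, $\mu$, $n\ge1$ and $\varepsilon\in(0,1]$,*
$$\frac{\varepsilon^2}{2560}\min\Big\{1,\frac{H_1(\mathcal F,\mu,\varepsilon)}n\Big\}\le\mathcal R_n(\mathcal F,\mu)\le8\Lambda^2\varepsilon^2+64\,\frac{H_{d_z}(\mathcal F,\mu,\varepsilon)+d_yd_z\log(3/\varepsilon)}n .$$
*The algorithm above attains the upper bound.*

In particular, for scalar $z$ the minimax risk tends to zero if and only if the entropy is finite at every scale.

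**Remark 1.** The algorithm succeeds on instances where the loss of Teng et al. fails for every $n$. Take $x\sim N(0,I_3)$, a mean-zero $\pm1$-valued function $\sigma$, and set $y=\sigma(x_1)$ and $z=(\sigma(x_1),\sigma(x_2))/\sqrt2$. Some function of $x_3$ interpolates the labels while being uncorrelated with $z$. By their argument, every minimizer of their loss is then uncorrelated with $z$, and hence with $y$. Yet $f(x)=x_1$ satisfies (A1)–(A3), so Theorem 4 below gives excess risk $O(\log n/n)$.

## 4 HOW MANY DOWNSTREAM SAMPLES ARE NEEDED

### 4.1 Warm-Up: One Parameter Can Be Too Many

Let $\mathcal F_{\rm abs}=\{x\mapsto|x_1-\theta|:\theta\in\mathbb R\}$. Each member is a sum of two ReLU units.

**Theorem 2 (Failure of Every Learner).** *If $\mu=N(0,I_d)$, then $H_1(\mathcal F_{\rm abs},\mu,1/3)=\infty$. Hence $\mathcal R_n(\mathcal F_{\rm abs},\mu)\ge c$ for every $n$.*

For this inner class, failure at infinite capacity does extend to all learners. Conditioning on $|x_1-\theta|$ averages a function with its reflection, and a rough function has many different reflections. Linear processors behave in the same way when $x$ is uniform on a circle, so any positive result for them must involve the input law.

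### 4.2 Tight Results for Linear Processors

**Theorem 3 (Entropy of Linear Processors).** *Let $1\le k<d$, $D\ge0$ and $r\ge1$. For $0<\varepsilon\le c$,*
$$kD+kd\log\frac c\varepsilon\ \le\ \sup_{\mu\in\mathcal D(d,D)}H_r(\mathcal F_k,\mu,\varepsilon)\ \le\ kD+Ckd\log\frac d\varepsilon .$$
*The upper bound holds for all $\varepsilon\in(0,1]$.*

The term $kD$ has coefficient one on both sides. Thus, for fixed $d$ and small fixed $\varepsilon$, a bounded function has $O\big((\int p^2)^k\big)$ distinguishable conditional expectations on $k$-dimensional subspaces, and the exponent $k$ is optimal.

**Theorem 4 (Minimax Rate).** *For all $1\le k<d$, $D\ge0$ and $n\ge1$,*
$$c\min\Big\{1,\frac{kD+kd\log(e+\frac n{kd})}n\Big\}\le\sup_{\mu\in\mathcal D(d,D)}\mathcal R_n(\mathcal F_k,\mu)\le C\,\frac{kD+(kd+d_yd_z)\log(\Lambda dn)}n .$$
*In particular, if $d_y\le k$, $d_z\le d$ and $n\ge(\Lambda kd)^2$, then up to absolute constants*
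$$\sup_{\mu\in\mathcal D(d,D)}\mathcal R_n(\mathcal F_k,\mu)\ \asymp\ \min\Big\{1,\frac{k(D+d\log n)}n\Big\}.$$

The complexity of the link does not appear. The term $kD$ shows that the cost is also not determined by the number of parameters: it can be arbitrarily large when $d=2$ and $k=1$. The lower bound uses only binary $y$ and $z$, and densities bounded by $e^D$.

### 4.3 Downstream Data Provably Boost SSL

We now compare with supervised learning and with SSL whose representation is chosen without labels.

**Theorem 5 (Size of the Boost).** *Let $d_y=d_z=1$.*

*(a) For every $\mu\in\mathcal D(d,D)$ and every $n$, a learner given only $\mu$ and the labeled triples has worst-case excess risk at least $1/72$ on $\mathcal P(\mathcal F_k,\mu)$.*

*(b) Let $D\ge12$. There are $\mu\in\mathcal D(d,D)$ and a finite family in $\mathcal P(\mathcal F_k,\mu)$, with a common law of $(x,z)$, for which the following holds. For every subspace $U\subset L^2(\mu)$ with*
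$$\dim U+1\le c_k\,e^{kD}/D,$$
*the average of $\operatorname{dist}(m,U)^2$ over the family is at least $1/900$.*

Part (b) applies to a linear head on any representation computed from pretext data. It also covers ridge regression and minimum-norm least squares on representations of unlimited dimension. Their output lies in a subspace of dimension at most $n$ determined by $x_1,\dots,x_n$, and these inputs have the same law throughout the family.

For fixed $d$ and $\Lambda$, such methods therefore need $\Omega(e^{kD}/D)$ labels to reach excess risk $10^{-3}$. Our algorithm needs $O(kD)$. The exponent in (b) is optimal, because the set $\Psi$ is itself a label-blind representation with $O_{d,\varepsilon}(e^{kD})$ features.

**Remark 2.** For each fixed distribution, the upper bound of Theorem 4 also holds with a sufficiently large finite pretext sample. No pretext sample size works uniformly over all links (Section F).

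**Remark 3.** If (A1) is relaxed to zero partial covariance of $f(x)$ and $z$ given $y$, the minimax risk stays above $1/72$, even for Gaussian inputs (Section F). So this relaxation removes the boost.

## 5 RELATED WORKS

**Theory for Self-Supervised Learning.** The closest work is Teng et al. (2022), from which we take the processor, the regime of unlimited pretext data, and the open problem. Identity (1) is due to Lee et al. (2021). Later analyses, including Ge et al. (2023), Tinati and Tu (2026) and Luthra et al. (2026), study representations learned before labels are seen. To our knowledge, no earlier work gives an algorithm-independent rate for learning with a processor, or the entropy bound of Theorem 3.

**Learning with Surrogates.** Chakrabortty et al. (2017) and Liu et al. (2023) use surrogate outcomes that reveal the index direction of a single-index model. In our lower bounds, the law of $(x,z)$ is compatible with every subspace, and it reveals the link only after a subspace is chosen. Xia and Wainwright (2024) use labels to construct pseudo-responses from helper covariates, which requires learning an auxiliary regression function from the labeled sample.

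**Techniques.** Theorem 1 uses standard entropy and Fano arguments (Yang and Barron, 1999). Studying projections through Fourier mass near subspaces goes back to Kaufman (1968) and Falconer (1982). Talagrand (1996) bounded the entropy of ergodic averages through their spectral measure. We combine this viewpoint with maximum-volume bases (Awerbuch and Kleinberg, 2004) and a leave-one-out count in the style of Clarkson (1995). We also reprove versions of the classical Bernstein and Plancherel–Pólya inequalities.

## 6 FUTURE WORK

We have shown that the label cost of a processor is governed by the entropy of its conditional expectations, and we have computed this cost for linear processors. The learner is not computationally efficient, and an efficient one may need more labels. For $n<(\Lambda kd)^2$, a logarithmic gap remains in Theorem 4. It is also open which nonlinear processor classes have finite entropy.

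## References

- B. Awerbuch and R. Kleinberg (2004). Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.
- A. Chakrabortty, M. Neykov, R. Carroll and T. Cai (2017). Surrogate aided unsupervised recovery of sparse signals in single index models for binary outcomes. arXiv:1701.05230.
- K. Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- L. Devroye and L. Györfi (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley.
- K. Falconer (1982). Hausdorff dimension and the exceptional set of projections. *Mathematika* 29.
- J. Ge, S. Tang, J. Fan and C. Jin (2023). On the provable advantage of unsupervised pretraining. arXiv:2303.01566.
- R. Kaufman (1968). On Hausdorff dimension of projections. *Mathematika* 15.
- J. Lee, Q. Lei, N. Saunshi and J. Zhuo (2021). Predicting what you already know helps: provable self-supervised learning. *NeurIPS*. arXiv:2008.01064.
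- Y. Liu, M. Liu, Z. Guo and T. Cai (2023). Efficient modeling of surrogates to improve multi-source high-dimensional integrative regression. arXiv:2302.04970.
- A. Luthra, L. Bryant, T. Zhu and T. Galanti (2026). Which tasks survive self-supervised learning? arXiv:2609.38393.
- E. Stein (1993). *Harmonic Analysis*. Princeton University Press.
- C. Stone (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- M. Talagrand (1996). Applying a theorem of Fernique. *Ann. Inst. H. Poincaré Probab. Statist.* 32.
- J. Teng, W. Huang and H. He (2022). Can pretext-based self-supervised learning be boosted by downstream data? A theoretical analysis. *AISTATS*. arXiv:2103.03568.
- M. Tinati and S. Tu (2026). On the asymptotics of self-supervised pre-training: two-stage M-estimation and representation symmetry. arXiv:2603.27631.
- E. Xia and M. Wainwright (2024). Prediction aided by surrogate training. arXiv:2412.09364.
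- Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

---

# Supplementary Material

Sections A–E prove Theorems 1–5 in order. Section F justifies Remarks 2 and 3.

## A Proof of Theorem 1

### A.1 Upper Bound

Assume that the entropy is finite, and let $\mathcal G$ be the class searched in Step 2. The volume bound for nets gives
$$\log|\mathcal G|\le H_{d_z}(\mathcal F,\mu,\varepsilon)+d_yd_z\log(3/\varepsilon).$$
Write $r_g=\|g-m\|^2$. By maximality, $\Psi$ is an $\varepsilon$-net of $\{\psi_f\}$. Projection onto the unit ball does not increase the distance to $m$. So by (1), some $g^*\in\mathcal G$ has $r_{g^*}\le4\Lambda^2\varepsilon^2$.

Let $\ell_g=|y-g(x)|^2-|y-m(x)|^2$. Then $|\ell_g|\le4$, $\mathbb E\ell_g=r_g$ and $\mathbb E\ell_g^2\le16r_g$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb Ee^{-\ell_g/32}\le e^{-r_g/64}$. Therefore
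$$\mathbb E\sum_{g\in\mathcal G}\exp\Big(\frac{nr_g}{64}-\frac1{32}\sum_{i=1}^n\ell_g(x_i,y_i)\Big)\le|\mathcal G| .$$
Keep only the term $g=\hat g$, use $\sum_i\ell_{\hat g}\le\sum_i\ell_{g^*}$, and apply Jensen's inequality. This gives $\mathbb Er_{\hat g}\le2r_{g^*}+64\log|\mathcal G|/n$. ∎

### A.2 Lower Bound

We construct scalar labels. Padding with zeros handles larger $d_y$ and $d_z$.

Given $f\in\mathcal F$, a scalar $h$ with $|h|\le1$, and $0<\gamma\le1/12$, define a law on $y,z\in\{\pm1\}$ by
$$P(y,z\mid x)=\tfrac14\big(1+2\gamma y\,\Pi_fh(x)+\gamma z\,h(x)+\tfrac12yz\big).\tag{2}$$
All four probabilities are at least $1/16$. Averaging (2) given $f(x)$ yields
$$P(y,z\mid f(x))=\frac{1+2\gamma y\,\Pi_fh}2\cdot\frac{1+yz/2}2 .$$
Hence (A1) holds and $\mathbb E[z\mid y]=y/2$, which gives (A3). Also $m=2\gamma\Pi_fh$, which gives (A2). Finally, $\mathbb E[z\mid x]=\gamma h$, so the law of $(x,z)$ does not depend on $f$.

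**Lemma 1.** *Let $h$ be scalar with $|h|\le1$. Suppose that $f_1,\dots,f_N\in\mathcal F$ satisfy $\varepsilon\le\|\Pi_{f_i}h-\Pi_{f_j}h\|\le\rho$ for $i\ne j$. Then*
$$\mathcal R_n(\mathcal F,\mu)\ge\frac{\varepsilon^2}{640}\min\Big\{1,\frac{\log N}{n\rho^2}\Big\}.$$

*Proof.* We may assume $N\ge2$. Let $P_i$ be the law (2) for $f_i$, with $\gamma^2=\min\{1/144,\log N/(160n\rho^2)\}$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(P_i^{\otimes n}\,\|\,P_j^{\otimes n})\le16n\gamma^2\rho^2\le\tfrac1{10}\log N .$$
The pretext law is the same for all $i$. Thus every test for a uniformly random $i$ errs with probability at least $1/4$, by Fano's inequality if $N\ge3$ and by Pinsker's inequality if $N=2$.

The regression functions are $2\gamma\varepsilon$-separated. Applying this to the test that picks the one nearest to $\hat g$ shows that the risk is at least $\gamma^2\varepsilon^2/4$. ∎

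Taking $\rho=2$ proves the lower bound of Theorem 1. ∎

## B Proof of Theorem 2

Fix $N$. Let $h(x)=\cos(Lx_1^2)$ and $\theta_j=j/L$ for $j\le N$. Conditioning on $|x_1-\theta|$ maps $h$ to
$$\lambda_\theta(x_1)\cos(Lx_1^2)+(1-\lambda_\theta(x_1))\cos\big(L(2\theta-x_1)^2\big),\qquad\lambda_\theta(s)=\big(1+e^{2\theta s-2\theta^2}\big)^{-1}.$$
Let $L\to\infty$. By dominated convergence, the conditional expectation for $\theta_j$ equals $\frac12h+\frac12g_j+o(1)$ in $L^2(\mu)$, where $g_j=\cos(Lx_1^2-4jx_1)$. Moreover,
$$\mathbb E[g_ig_j]=\tfrac12e^{-8(i-j)^2}+\tfrac12\mathbb E\cos\big(2Lx_1^2-4(i+j)x_1\big).$$
The last term tends to zero by the Riemann–Lebesgue lemma in the variable $x_1^2$. So for $i\neq j$, the squared distance between the conditional expectations tends to $\frac14(1-e^{-8(i-j)^2})>\frac19$.

Since $N$ is arbitrary, the entropy is infinite. Theorem 1 gives the risk bound. ∎

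## C Proof of Theorem 3

For the upper bound, Section C.1 shows that $\Pi_Vh$ is determined by the frequencies in $V$ that carry Fourier mass. Section C.2 describes those frequencies by $k$ points from a common random sample. Section C.3 proves the lower bound.

Fix $\mu\in\mathcal D(d,D)$, a function $h$ with $|h|\le1$, and $\kappa\in(0,1/2]$. Divide $x$ by $R=\sqrt{d/\kappa}$. This preserves all distances between conditional expectations. In Sections C.1 and C.2 we may therefore assume
$$\mathbb P(|x|>1)\le\kappa,\qquad\int p^2\le R^de^D .$$
Define
$$q(x)=\mathbf 1_{\{|x|\le1\}}\,p(x)\,(1,h(x))\in\mathbb R^{1+r},\qquad\hat q(\xi)=\int q(x)e^{-2\pi i\xi^\top x}dx .$$
Set $\eta=\kappa^2k^{-3/2}$ and $\tau=\kappa^22^{-k}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure.

### C.1 Frequencies Determine the Conditional Expectation

**Lemma 2.** *Suppose that the $k$-dimensional subspaces $V,V'$ satisfy*
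$$\int_{\{\xi\in V:\ \operatorname{dist}(\xi,V')>\eta\}}|\hat q(\xi)|^2\,d\xi\le\tau,\tag{3}$$
*where $d\xi$ is Lebesgue measure on $V$, and that the same holds with $V$ and $V'$ exchanged. Then $\|\Pi_Vh-\Pi_{V'}h\|^2\le C_0\kappa$ for an absolute constant $C_0\ge1$.*

*Proof.* By the singular value decomposition, $V$ has an orthonormal basis $v_1,\dots,v_k$ such that the vectors $(I-P_{V'})v_i$ are orthogonal. Call their lengths $s_i$. For $\xi=\sum_i\xi_iv_i$ we have $\operatorname{dist}(\xi,V')^2=\sum_is_i^2\xi_i^2$.

Put $u=(v_i^\top x)_{i\le k}$ and $u'=(v_i^\top P_{V'}x)_{i\le k}$. If $|x|\le1$, then $|u_i-u_i'|\le s_i$. Write $\Pi_Vh=\psi(u)$, where $\psi$ is Borel and $|\psi|\le1$ everywhere. Define the box
$$T=\prod_{i\le k}[-ks_i/\kappa,\ ks_i/\kappa].$$

*Step 1: for every $t\in T$, we have $\mathbb E|\psi(u+t)-\psi(u)|\le C\kappa$.*

Let $b$ be the density of $u$, and let $\bar Q=(b,b\psi)$. Let $Q$ be the density of the image of $q(x)\,dx$ under $x\mapsto u$. Then $Q$ is supported in the unit ball, $\|Q\|_1\le\sqrt2$, and $\|\bar Q-Q\|_1\le\sqrt2\kappa$. Its Fourier transform is the restriction of $\hat q$ to $V$.

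Write $\Delta_tF=F(\cdot+t)-F$. Pointwise,
$$b\,|\Delta_t\psi|\le|\Delta_t(b\psi)|+|\Delta_tb|\le\sqrt2\,|\Delta_t\bar Q| .\tag{4}$$
Hence $\mathbb E|\psi(u+t)-\psi(u)|\le4\kappa+\sqrt2\|\Delta_tQ\|_1$.

Fix once and for all a real Schwartz function $\varphi$ on $\mathbb R$ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on $[-1,1]$. Smooth $Q$ along the direction $t$:
$$Q_0(u)=\int_{\mathbb R}Q(u-st/\kappa)\varphi(s)\,ds,\qquad\hat Q_0(\xi)=\hat\varphi(\xi^\top t/\kappa)\,\hat Q(\xi).$$
Shifting $Q_0$ by $t$ amounts to shifting $\varphi$ by $\kappa$. Thus $\|\Delta_tQ_0\|_1\le\sqrt2\kappa\|\varphi'\|_1$.

If $\operatorname{dist}(\xi,V')\le\eta$, then $|\xi^\top t|\le k^{3/2}\eta/\kappa=\kappa$, so $\hat Q_0(\xi)=\hat Q(\xi)$. Elsewhere $|\hat Q-\hat Q_0|\le|\hat Q|$. By (3) and Plancherel's theorem, $\|Q-Q_0\|_2^2\le\tau$.

The function $\Delta_tQ$ vanishes outside a set of volume at most $2^{k+1}$. Cauchy–Schwarz on that set gives
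$$\|\Delta_tQ\|_1\le\|\Delta_tQ_0\|_1+2\sqrt{2^{k+1}\tau}\le C\kappa .$$

*Step 2: $\Pi_Vh$ is close to a function of $P_{V'}x$.*

Draw $t$ uniformly from $T$, with $t_i=0$ when $s_i=0$. Let $G=\mathbb E_t\psi(u'+t)$, which is a function of $P_{V'}x$. For fixed $x$ with $|x|\le1$, the laws of $u+t$ and $u'+t$ are within total variation distance $\kappa/2$. Step 1 and $\mathbb P(|x|>1)\le\kappa$ now give $\mathbb E|\Pi_Vh-G|\le C\kappa$.

*Step 3: conclusion.*

Since $h-\Pi_{V'}h$ is orthogonal to $G$ and bounded by $2$,
$$\mathbb E\langle h-\Pi_{V'}h,\Pi_Vh\rangle=\mathbb E\langle h-\Pi_{V'}h,\Pi_Vh-G\rangle\le C\kappa .$$
Add the same inequality with $V$ and $V'$ exchanged. The left sides sum to $\|\Pi_Vh-\Pi_{V'}h\|^2$. ∎

### C.2 Compression and the Upper Bound

Take $\kappa=\varepsilon^2/(2C_0)$. Suppose that $\Pi_{V_1}h,\dots,\Pi_{V_N}h$ are $\varepsilon$-separated.

**Weights.** For $j\in\mathbb Z^d$, let $B_j=j+[-\frac12,\frac12)^d$ and $w_j=\sup_{B_j}|\hat q|^2$. On a unit interval, every smooth $F$ satisfies $\sup|F|\le\int|F|+\int|F'|$. Applying this in each coordinate, followed by Cauchy–Schwarz, gives
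$$w_j\le2^d\sum_{S\subset[d]}\int_{B_j}|\partial_S\hat q|^2 .$$
Because $q$ is supported in the unit ball, Plancherel's theorem yields
$$0<\sum_jw_j\le\big(2(1+4\pi^2)\big)^d\|q\|_2^2\le M:=2(81R)^de^D .$$

**Bases.** Let $J_V=\{j:B_j\cap V\ne\emptyset\}$. For a finite $A\subset\mathbb Z^d$, consider the sets $I\subset A\cap J_V$ for which $(P_Vj)_{j\in I}$ is a basis of $\operatorname{span}\{P_Vj:j\in A\cap J_V\}$. Let $I_V(A)$ be the one whose basis has the largest volume, with ties broken by a fixed order on finite sets.

Say that $I$ *covers* $j$ if $P_Vj$ is a linear combination of $(P_Vi)_{i\in I}$ with coefficients in $[-1,1]$. Then:

1. $|I_V(A)|\le k$.
2. $I_V(A)$ covers every point of $A\cap J_V$. Otherwise an exchange would increase the volume.
3. If $I_V(A)\subset A'\subset A$, then $I_V(A')=I_V(A)$.

**Sampling.** Let $\ell=k\lceil2Md^{k/2}/\tau\rceil$. Draw $j_1,\dots,j_{\ell+1}$ independently with probabilities proportional to $w_j$, and put $A=\{j_1,\dots,j_\ell\}$.

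By properties 1 and 3, at most $k$ of the $\ell+1$ draws change the selected set when deleted. By property 2 and exchangeability,
$$\mathbb P\big(j_{\ell+1}\in J_V\text{ and }I_V(A)\text{ does not cover }j_{\ell+1}\big)\le\frac k{\ell+1}.$$
So the uncovered points of $J_V$ have expected total weight at most $Mk/\ell\le\frac12\tau d^{-k/2}$.

Call $V$ *good* if this weight is at most $\tau d^{-k/2}$. By Markov's inequality, each $V_i$ is good with probability at least $1/2$. Fix a sample $A$ for which at least $N/2$ of the $V_i$ are good.

**Signatures.** Put $\eta'=\eta/(2d)$. Partition the ball of radius $\sqrt d$ in $\mathbb R^d$ into $K\le(1+4\sqrt d/\eta')^d$ cells of diameter at most $\eta'$. The *signature* of a good $V$ records:

- the set $I=I_V(A)$;
- for each $j\in I$, the cell of $j-P_Vj$, a vector of norm at most $\sqrt d/2$;
- the cells of the $k$ vectors of an ordered orthonormal basis of $V$.

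There are at most $(e\ell/k)^kK^{2k}$ signatures.

Suppose that two good subspaces $V,V'$ have the same signature. Then $\operatorname{dist}(P_Vj,V')\le|P_Vj-P_{V'}j|\le\eta'$ for $j\in I$. Also $\operatorname{dist}(v,V')\le\sqrt k\,\eta'|v|$ for $v\in V$. If $\xi\in V\cap B_j$ and $j$ is covered, then $\xi=P_Vj+P_V(\xi-j)$ gives
$$\operatorname{dist}(\xi,V')\le k\eta'+\tfrac12\sqrt{kd}\,\eta'\le\eta .$$
Thus the domain of integration in (3) lies in uncovered cubes. Each $V\cap B_j$ has diameter at most $\sqrt d$, and hence $k$-dimensional volume at most $d^{k/2}$. Since $V$ is good, (3) holds.

The same is true with $V$ and $V'$ exchanged, so Lemma 2 gives $\|\Pi_Vh-\Pi_{V'}h\|<\varepsilon$. Distinct good members of our family therefore have distinct signatures, and
$$N\le2(e\ell/k)^kK^{2k}.$$
Our choices give $\log(\ell/k)\le D+Cd\log(d/\varepsilon)$ and $\log K\le Cd\log(d/\varepsilon)$. This proves the upper bound. ∎

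### C.3 Thin Shells and the Lower Bound

Let $0<\delta\le e^{-12}$ and $L=1/(400\delta)$, so $L>400$. Let $v$ be uniform on the shell
$$\{v\in\mathbb R^{k+1}:k+1-\delta\le|v|^2\le k+1\}.$$
Form $x^\circ\in\mathbb R^d$ by appending $d-k-1$ independent uniform coordinates from $[-\frac12,\frac12]$. Then $x^\circ$ is centered and $|x^\circ|^2\le d$.

The outer ball contains $[-1,1]^{k+1}$, so the shell has volume at least $2^{k+1}(1-e^{-\delta/2})\ge\delta$. Hence the density of $x^\circ$ is at most $1/\delta$.

Take a maximal $100$-separated subset of the ball of radius $L/2$ in $\mathbb R^k$. Lift it to the upper hemisphere of radius $L$ in $\mathbb R^{k+1}$, and call the result $\Omega$. Comparing volumes gives
$$|\Omega|\ge(L/200)^k\ge(e^{-12}/\delta)^k.\tag{5}$$
Write $\phi_\omega=\cos(\omega^\top v)$, $\omega_0=-Le_{k+1}$ and $h^\circ=\phi_{\omega_0}$. For $\omega\in\Omega$, let $\theta_\omega=(\omega-\omega_0)/|\omega-\omega_0|$, and let $V_\omega$ be its orthogonal complement inside $\mathbb R^{k+1}$.

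**Lemma 3.** *Under the law of $x^\circ$, distinct $\omega,\omega'\in\Omega$ satisfy*
$$\|\phi_\omega\|^2\ge0.46,\qquad\big\|\Pi_{V_\omega}h^\circ-\tfrac12(h^\circ+\phi_\omega)\big\|\le0.1,\qquad\|\Pi_{V_\omega}h^\circ-\Pi_{V_{\omega'}}h^\circ\|\ge0.2 .$$

*Proof.* For a unit vector $\theta$ and $s=\theta^\top v$, we claim that
$$\mathbb P(|s|\le a)\le a\quad(a>0),\qquad|\mathbb E\cos(as)|\le a^{-1/2}\quad(a\ge1).\tag{6}$$
Condition on $|v|$, which is at least $\sqrt k$. For $k=1$, use $\frac2\pi\arcsin a\le a$ on $[0,1]$ and the Bessel bound $|J_0(a)|\le\sqrt{2/(\pi a)}$. For $k\ge2$, the density of $s$ is symmetric and unimodal, with maximum
$$\frac{\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma(k/2)\,|v|}\le\frac1{\sqrt{2\pi}}<\frac12 .$$
This gives the first bound. It also shows that the density has total variation at most $1$, so integration by parts gives the second.

We have $|2\omega|\ge200$ and $|\omega\pm\omega'|\ge100$. So (6) gives $\|\phi_\omega\|^2\ge0.46$ and $|\mathbb E\phi_\omega\phi_{\omega'}|\le0.1$. In particular, $\|\phi_\omega-\phi_{\omega'}\|\ge\sqrt{0.72}>0.8$.

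The reflection along $\theta_\omega$ preserves the law of $v$, fixes $V_\omega$ pointwise, and exchanges $\omega_0$ and $\omega$. Hence $\Pi_{V_\omega}h^\circ=\Pi_{V_\omega}\bar h$, where $\bar h=\frac12(h^\circ+\phi_\omega)$.

For a fixed projection onto $V_\omega$, the function $\bar h$ is even and $L$-Lipschitz in $s=\theta_\omega^\top v$. Two points of the shell with the same projection satisfy $|s^2-s'^2|\le\delta$, so $\big||s|-|s'|\big|\le\delta/|s|$. Therefore $|\bar h-\Pi_{V_\omega}\bar h|\le\min\{2,1/(400|s|)\}$. By (6),
$$\|\bar h-\Pi_{V_\omega}\bar h\|^2\le\int_0^4\frac{da}{400\sqrt a}=0.01 .$$
This is the second claim. The triangle inequality gives the third. ∎

We now place the shell in a small part of the population.

**Lemma 4.** *Let $\beta\ge1$ and $\alpha=e^{-12}/(12\beta^2)$. There are $\mu\in\mathcal D(d,D)$, a scalar $h$ with $|h|\le1$, and $N$ subspaces of dimension $k$, with $\log N\ge k(D+d\log\beta)$, whose conditional expectations $\Pi_Vh$ have pairwise distances in $[\sqrt\alpha/5,\,2\sqrt\alpha]$.*

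*Proof.* Put $a=e^6\beta$ and $\delta=a^{-d}e^{-D}$. Since $d\ge2$, we have $\delta\le e^{-12}$, and (5) gives $\log|\Omega|\ge k(D+d\log\beta)$.

With probability $1-\alpha$, draw $x$ uniformly from $[-\frac12,\frac12]^d$. Otherwise set $x=a(x^\circ+3\sqrt d\,e_1)$.

Since $|e_1^\top\theta_\omega|\le1/2$, we have $|P_{V_\omega}e_1|\ge\sqrt3/2$. So $|P_{V_\omega}x|$ is at most $\sqrt d/2$ on the first component and at least $3\sqrt d/2$ on the second. The components are thus disjoint, and each projection $P_{V_\omega}x$ reveals the component.

The density is at most $\max\{1,a^{-d}/\delta\}=e^D$, so $\int p^2\le e^D$. Also $\mathbb E|x|^2\le d/12+10\alpha a^2d\le d$.

Let $h=0$ on the first component and $h=h^\circ(x^\circ)$ on the second. Then $\Pi_{V_\omega}h$ vanishes on the first component and equals $\Pi_{V_\omega}h^\circ$ on the second. Lemma 3 and $|h|\le1$ give the stated distances. ∎

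For $\varepsilon\le c:=e^{-6}/18$, take $\beta=c/\varepsilon$. Then $\sqrt\alpha/5\ge\varepsilon$, and the lower bound of Theorem 3 follows. ∎

## D Proof of Theorem 4

For the upper bound, apply Theorems 1 and 3 with $\varepsilon=1/(\Lambda\sqrt n)$.

For the lower bound, Lemmas 1 and 4 give, for every $\beta\ge1$,
$$\sup_{\mu\in\mathcal D(d,D)}\mathcal R_n(\mathcal F_k,\mu)\ge c\min\Big\{\beta^{-2},\frac{k(D+d\log\beta)}n\Big\}.$$
The choice $\beta=1$ gives $c\min\{1,kD/n\}$.

Next put $u=n/(kd)$ and choose $\beta=(e+u)^{1/4}$. Since $\min\{1,\log(e+u)/u\}\le C(e+u)^{-1/2}$, this gives $c\min\{1,\log(e+u)/u\}$. Averaging the two bounds proves the stated lower bound.

If $n\ge(\Lambda kd)^2$, then $\log(n/(kd))\ge\frac12\log n$ and $\log(\Lambda dn)\le\frac32\log n$. The zero predictor has excess risk at most $1$. Together with $d_yd_z\le kd$, these facts give the last claim. ∎

## E Proof of Theorem 5

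**(a)** The variable $x_1$ has a continuous distribution function $F$. Let $h_1,h_2,\dots$ be the binary digits of $F(x_1)$, coded as $\pm1$. They are orthonormal.

Use (2) with $h=h_i$, $f(x)=(x_1,\dots,x_k)$ and $\gamma=1/12$. The regression functions $h_i/6$ are $\sqrt2/6$-separated. The pairwise KL divergences of the samples are at most $n\log16$. Fano's inequality for $h_1,\dots,h_N$, with $N\to\infty$, gives risk at least $(\sqrt2/12)^2=1/72$.

**(b)** Let $\mu$ be the law of $x^\circ$ with $\delta=e^{-D}$, so that $\mu\in\mathcal D(d,D)$. Use (2) with $h^\circ$, $V_\omega$ and $\gamma=1/12$. The family has $N=|\Omega|\ge e^{k(D-12)}$ members, with $m_\omega=\Pi_{V_\omega}h^\circ/6$.

The Fourier transform of the uniform law on the unit sphere of $\mathbb R^{k+1}$ is bounded by $C_k|\xi|^{-k/2}$ (Stein, 1993, Chapter VIII). Since $|v|\ge1$ and $|\omega+\omega'|\ge\frac12|\omega-\omega'|$, distinct points of $\Omega$ satisfy
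$$(\mathbb E\phi_\omega\phi_{\omega'})^2\le C_k|\omega-\omega'|^{-k}.$$
At most $(1+\rho/50)^k$ points of $\Omega$ lie within distance $\rho$ of a given one. Summing over dyadic distances between $100$ and $2L$ shows that the Gram matrix $G$ of the $\phi_\omega$ has $\|G\|_F^2\le C_kND$.

Let $U'=U+\mathbb Rh^\circ$. Cauchy–Schwarz in the Hilbert–Schmidt inner product gives
$$\sum_\omega\|P_{U'}\phi_\omega\|^2\le\sqrt{\dim U'}\,\|G\|_F\le0.1N,$$
provided that $c_k$ is small enough. By Lemma 3, the root mean square of $\operatorname{dist}(\phi_\omega,U')$ over $\Omega$ is at least $\sqrt{0.46-0.1}=0.6$.

Lemma 3 also gives
$$\operatorname{dist}(\phi_\omega,U')\le2\operatorname{dist}(\Pi_{V_\omega}h^\circ,U)+0.2 .$$
By Minkowski's inequality, the root mean square of $\operatorname{dist}(m_\omega,U)$ is at least $0.2/6=1/30$. ∎

## F Proofs of Remarks 2 and 3

**Finite pretext samples.** Let $h=\mathbb E[z\mid x]$. There are a density estimate $\hat p$ and a regression estimate $\hat h$ with $|\hat h|\le1$ such that, for every fixed law with an input density,
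$$\Delta=2\|\hat p-p\|_1+\mathbb E_x|\hat h-h|\to0$$
in probability as the pretext sample grows (Devroye and Györfi, 1985; Stone, 1977).

Let $\hat\psi_V$ be the conditional expectation of $\hat h$ given $P_Vx$ under $\hat p$, taken to be zero where it is undefined. Let $b,\hat b$ be the densities of $P_Vx$ under $p,\hat p$. As in (4),
$$b|\hat\psi_V-\psi_V|\le|\hat b\hat\psi_V-b\psi_V|+|\hat b-b| .$$
Integrating gives $\mathbb E_x|\hat\psi_V-\psi_V|\le\Delta$, so $\|\hat\psi_V-\psi_V\|^2\le2\Delta$ for all $V$. Squared distances between functions bounded by $1$ change by at most $2\Delta$ when $p$ is replaced by $\hat p$.

Run Step 1 on the $\hat\psi_V$, under $\hat p$, with separation $2\varepsilon$. Once $\Delta$ is small enough, the resulting set has at most $e^{H_{d_z}(\mathcal F_k,\mu,\varepsilon)}$ members and is a $3\varepsilon$-net of the true representations. Section A.1 then applies with larger constants. The complementary event has vanishing probability, and the loss on it is at most $4$.

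The proof of Theorem 5(a) is unaffected by any fixed number of additional pretext pairs. Hence no pretext sample size suffices for all links.

**Zero partial covariance.** Let $x\sim N(0,I_d)$. Let $h_i$ be the $\pm1$-coded binary digits of $F(|x_1|)$, where $F$ is the distribution function of $|x_1|$. Set
$$P_i(y,z\mid x)=\tfrac14\big(1+\tfrac16y\,h_i(x)+\tfrac12yz\big).$$
With $f(x)=(x_1,\dots,x_k)$, conditions (A2) and (A3) hold. Since $h_i$ is even, $\mathbb E[f(x)y]=0$. The variable $z$ is a uniform sign independent of $x$, so $\mathbb E[f(x)z]=0$. Hence the partial covariance of $f(x)$ and $z$ given $y$ is zero.

The pretext law does not depend on $i$, and all conditional probabilities are at least $1/16$. The argument for Theorem 5(a) therefore gives risk at least $1/72$ for every $n$. ∎
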